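# Low-Rank Recovery from Arbitrary Tight Frames Using Quantile Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to two logarithmic factors, how many random elements of an arbitrary Parseval tight frame are needed to recover all low-rank matrices stably. Cloninger, Czaja, Bai, and Basser proved that order $\mu rn\log^5 n\log|J|$ measurements suffice, where $\mu$ is the largest coherence of a frame element, and asked whether an average or median could be used instead. We replace $\mu rn$ by an energy-weighted quantile $\Lambda$ of a local coherence. It is always $O(\mu rn)$ and can be smaller by a factor of order $n$. Nuclear norm minimization succeeds with $O(\Lambda\log\Lambda\log n)$ measurements. Conversely, for every frame and every reconstruction method, the number of measurements must be at least a constant times such a quantile. For the tensor product frames of the two-dimensional Fredholm problem, where the original bound always exceeds the dimension of the matrix space, we obtain a sharp dependence on the fourth moments of the factors.

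**Keywords:** Fredholm integral; compressive sensing; matrix completion; tight frame; coherence

## 1. Introduction

We give a condition for stable low-rank recovery from a subsampled tight frame that is sufficient and, up to logarithmic factors, necessary. It strengthens the main theorem of Cloninger, Czaja, Bai, and Basser [7].

The problem in [7] comes from nuclear magnetic resonance. Discretizing a two-dimensional Fredholm integral gives data $M=K_1FK_2'+E$. If $U_i$ contains the $s_i$ relevant left singular vectors of $K_i$, the noiseless data equal $U_1X_0U_2'$, where $X_0$ is an $s_1\times s_2$ matrix of approximately low rank. An entry of $M$ is therefore a noisy coefficient of $X_0$ in a Parseval tight frame $\{\phi_j\}_{j\in J}$.

Put $n=\max(s_1,s_2)$ and suppose that

$$\|\phi_j\|^2\le \mu n/|J|\qquad\text{for all } j\in J. \tag{1.1}$$

Theorem 2.6 of [7] shows that nuclear norm minimization is stable at rank $r$ once the number of uniformly sampled coefficients satisfies

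$$m\ge C\mu rn\log^5n\,\log|J|. \tag{1.2}$$

The main loss in (1.2) lies in $\mu$. In the Fredholm problem each $\phi_j$ has rank one, so $\sum_j\|\phi_j\|^2=s_1s_2$ and $\mu rn\ge rs_1s_2$. No improvement of the logarithms can then bring (1.2) below the ambient dimension. Section 3.2 of [7] observes this difficulty numerically and proposes looking for an average or median version of $\mu$.

Earlier uniform recovery results follow two lines. The first uses a worst-case norm bound to prove the restricted isometry property (RIP). The proof of (1.2) adapts Liu's argument for orthonormal bases [17]. For certain group orbits, Junge and Lee [13] replace the operator norm by an optimized Schatten norm. For sparse vectors, Burstein, Iosevich, and Krause [4] recently improved the bound of Haviv and Regev [11] to one with two logarithms, matching the lower bound of [2].

The second line uses Mendelson's small-ball method [18, 20] or related moment estimates [5, 12, 14]. It covers many rank-one ensembles, often without logarithmic loss. However, it is efficient only when every low-rank matrix has sizable coefficients on a large part of the frame, which fails for the Pauli basis.

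We introduce a single parameter $\Lambda_\theta(r)$ that applies to every frame. The choice $\theta=1/2$ gives a median. Our results are as follows.

1. *Sufficiency.* The error bound of [7] holds with order $\Lambda\log\Lambda\log n$ measurements, where $\Lambda=\Lambda_{1/2}(512r)$. Neither (1.1) nor a small-ball condition is assumed. Under (1.1), this removes at least four logarithms from (1.2).
2. *Necessity.* For every frame, any method with noise constant $C_1$ needs order $\Lambda_\theta(2r)$ measurements, where $\theta$ is of order $C_1^{-2}$.
3. *Tensor products.* With leverage score sampling, order $r(\kappa_1s_2+\kappa_2s_1)\log^2n$ measurements suffice, where $\kappa_i$ are the fourth moment constants of the two factors. Up to the logarithms, this bound cannot be improved in general.

To our knowledge, no earlier criterion for this problem is both necessary and sufficient, up to logarithms, for every frame.

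Section 2 defines the parameter and proves the two main theorems from a key lemma. Section 3 estimates the parameter for particular frames and discusses sharpness. Appendix A proves the key lemma.

## 2. Data recovery from an arbitrary tight frame

### 2.1. Background for low-rank recovery

We work in $\mathbb C^{s_1\times s_2}$ with $\langle B,X\rangle=\operatorname{tr}(B^*X)$, and we fix an integer $1\le r\le\min(s_1,s_2)$. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros.

Let $H_{[k]}$ be a truncation of the singular value decomposition (SVD) of $H$ to its $k$ leading terms. Then $e_k(H)=\|H-H_{[k]}\|_*$ is the nuclear distance from $H$ to the matrices of rank at most $k$, and

$$\|H-H_{[k]}\|_F^2\le\sigma_k(H)e_k(H)\le\min\Big\{\frac{\|H\|_*^2}{4k},\ \frac{\|H\|_F\,e_k(H)}{\sqrt k}\Big\}. \tag{2.1}$$

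We write $B^{>t}$ for the part of the SVD of $B$ with singular values larger than $t$.

Let $\{\phi_j\}_{j\in J}$ be a finite Parseval tight frame, so that $\sum_j|\langle\phi_j,X\rangle|^2=\|X\|_F^2$ for all $X$. Let $\pi$ be a positive probability vector on $J$. The random matrix $A$ that equals $\pi_j^{-1/2}\phi_j$ with probability $\pi_j$ satisfies

$$\mathbb E|\langle A,X\rangle|^2=\|X\|_F^2. \tag{2.2}$$

For independent copies $A_1,\dots,A_m$ of $A$, set

$$\mathcal A(X)=m^{-1/2}\big(\langle A_i,X\rangle\big)_{i=1}^m .$$

Given $y$ with $\|y-\mathcal A(X_0)\|_2\le\varepsilon$, we solve

$$\min\|Z\|_*\quad\text{such that}\quad\|\mathcal A(Z)-y\|_2\le\varepsilon. \tag{2.3}$$

For uniform $\pi$, the map $\mathcal A$ is the operator $p^{-1/2}\mathcal R_\Omega$ of [7], with $p=m/|J|$. Our $\varepsilon$ is thus the quantity written $p^{-1/2}\varepsilon$ there.

**Definition 2.1.** The operator $\mathcal A$ is *$(r,C_0,C_1)$-stable* if some map $\mathcal D$ satisfies

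$$\|\mathcal D(y,\varepsilon)-X_0\|_F\le C_0\frac{e_r(X_0)}{\sqrt r}+C_1\varepsilon$$

for all $X_0,y,\varepsilon$ with $\|y-\mathcal A(X_0)\|_2\le\varepsilon$.

### 2.2. Quantile coherence

Condition (1.1) compares each frame element with its own worst direction. We instead fix the directions first, and only require a portion of the frame to behave well.

**Definition 2.2.** Let $R\ge1$ be an integer. A *test of order $R$* is a triple $(X,P,Q)$ such that

$$\operatorname{rank}X\le R,\quad\|X\|_F=1,\quad 0\preceq P\preceq I_{s_1},\quad 0\preceq Q\preceq I_{s_2},\quad\operatorname{tr}P,\ \operatorname{tr}Q\le R.$$

For $\Lambda>0$, a matrix $B$ is *$\Lambda$-regular* for this test if

- **(a)** $\operatorname{tr}(PBB^*)+\operatorname{tr}(QB^*B)\le\Lambda$, and
- **(b)** $\|B^{>t}\|_F^2\le\Lambda$, where $t=\Lambda/(\sqrt R\,|\langle B,X\rangle|)\in(0,\infty]$.

When $P$ and $Q$ project onto the column and row spaces of $X$, condition (a) is a form of Gross's tangent space incoherence [9]. Condition (b) holds, for example, when $\sqrt R\,|\langle B,X\rangle|\,\|B\|\le\Lambda$.

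**Definition 2.3.** For $0<\theta\le1$, the *quantile coherence* $\Lambda_\theta(R)$ is the least $\Lambda$ such that every test of order $R$ satisfies

$$\mathbb E\Big[|\langle A,X\rangle|^2\,\mathbf 1\{A\text{ is }\Lambda\text{-regular}\}\Big]\ge\theta. \tag{2.4}$$

The numbers $|\langle\phi_j,X\rangle|^2$ form a probability distribution on $J$. Condition (2.4) asks that the regular indices have mass at least $\theta$ under it.

Every $\Lambda$ satisfying (2.4) for all tests obeys

$$\Lambda\ge\theta qn,\qquad q=\min(R,s_1,s_2). \tag{2.5}$$

To see this, suppose $n=s_2$, let $P$ project onto $q$ coordinates, and let $Q=0$. Summing (2.4) over the $qn$ matrix units in those rows gives $\theta qn\le\mathbb E\big[\|PA\|_F^2\mathbf 1\{\|PA\|_F^2\le\Lambda\}\big]\le\Lambda$. The case $n=s_1$ is symmetric.

Regularity is preserved when $\Lambda$ increases, and also under decreasing limits of $\Lambda$ that stay positive. Since $J$ is finite, the least value in Definition 2.3 exists.

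### 2.3. Recovery guarantee and converse

Put

$$L=\log\Big(2+\frac nr\log 2r\Big)\le\log(n+2).$$

Our sampling condition is

$$m\ge C_\theta\,\Lambda\,\log(2+\Lambda)\,L, \tag{2.6}$$

where $C_\theta$ is a sufficiently large constant depending only on $\theta$. The failure probability is

$$\zeta=4\exp\Big(-\frac{\theta m}{2000\,\Lambda}\Big).$$

**Theorem 2.4.** *Consider any Parseval tight frame, any $\pi$, and any $0<\theta\le1$. Let $\Lambda\ge\Lambda_\theta(\lceil256r/\theta\rceil)$ and assume (2.6). With probability at least $1-\zeta$, simultaneously for all $X_0,y,\varepsilon$ with $\|y-\mathcal A(X_0)\|_2\le\varepsilon$, every solution $\widehat X$ of (2.3) satisfies*

$$\|\widehat X-X_0\|_F\le\frac{e_r(X_0)}{\sqrt r}+\frac{512}{\sqrt\theta}\,\varepsilon .$$

The second theorem shows that the same parameter governs all reconstruction methods.

**Theorem 2.5.** *Consider any Parseval tight frame, any $\pi$, and any $0<\theta\le1$.*

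*(i) For all $m$ and all $C_0,C_1>0$,*

$$\Pr\big(\mathcal A\text{ is }(r,C_0,C_1)\text{-stable}\big)\le C_1\sqrt\theta+6(1+C_0+C_1)\sqrt{\frac m{\Lambda_\theta(2r)}} .$$

*(ii) If $\Lambda\ge\Lambda_\theta(2r)$ and (2.6) holds, then $\mathcal A$ is $(r,100/\theta,512/\sqrt\theta)$-stable with probability at least $1-\zeta$.*

Take $\theta=\min\{1,(4C_1)^{-2}\}$ in (i). Stability with probability $1/2$ then requires

$$m\ge\frac{\Lambda_\theta(2r)}{576\,(1+C_0+C_1)^2}.$$

So the two parts agree up to the logarithms in (2.6) and a change in the stability constants.

The positive statements rest on the following lower isometry estimate.

**Lemma 2.6.** *Let $R$ be an integer with $r\le R\le257r/\theta$, let $\Lambda\ge\Lambda_\theta(R)$, and assume (2.6). Define*

$$\mathcal U=\big\{H:\ \|H\|_F=1,\ \ \|H\|_*\le2\sqrt R,\ \ \|H-H_{[R]}\|_F\le\sqrt\theta/8\big\}.$$

*With probability at least $1-\zeta$, we have $\|\mathcal A(H)\|_2\ge\sqrt\theta/256$ for all $H\in\mathcal U$.*

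The proof is in Appendix A. The lemma cannot be upgraded to the RIP. If $A_1$ has rank one and $\|A_1\|_F^2=s_1s_2$, then $X=A_1/\|A_1\|_F$ gives $\|\mathcal A(X)\|_2^2\ge s_1s_2/m$.

**Proof of Theorem 2.4.** Apply Lemma 2.6 with $R=\lceil256r/\theta\rceil$. Put $H=\widehat X-X_0$, which we may assume is nonzero. Then $\|\mathcal A(H)\|_2\le2\varepsilon$. Minimality and Mirsky's inequality [1] give

$$\|X_0\|_*\ge\|X_0+H\|_*\ge\sum_a|\sigma_a(X_0)-\sigma_a(H)|\ge\|X_0\|_*-2e_r(X_0)-\|H_{[r]}\|_*+e_r(H).$$

Hence $\|H\|_*\le2\sqrt r\|H\|_F+2e_r(X_0)$.

If $\|H\|_*>4\sqrt r\|H\|_F$, it follows that $\|H\|_F\le e_r(X_0)/\sqrt r$. Otherwise $H/\|H\|_F\in\mathcal U$ by (2.1), and the lemma gives $\|H\|_F\le512\varepsilon/\sqrt\theta$. ∎

**Proof of Theorem 2.5.** Set $R=2r$. The passage between reconstruction maps and the inequality (2.7) below is the argument of Cohen, Dahmen, and DeVore [8].

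*Part (i).* Stability implies

$$\|H\|_F\le C_0\frac{e_{2r}(H)}{\sqrt r}+C_1\|\mathcal A(H)\|_2\qquad\text{for all }H. \tag{2.7}$$

Indeed, apply Definition 2.1 to $H_{[r]}$ and to $H_{[r]}-H$, with $y$ the midpoint of their images and $\varepsilon=\|\mathcal A(H)\|_2/2$. Then add the two bounds.

The claim is trivial if $m\ge\Lambda_\theta(R)$. So let $m\le\Lambda<\Lambda_\theta(R)$, put $\delta=m/\Lambda\le1$, and choose a test $(X,P,Q)$ that violates (2.4). We construct a small perturbation of $X$ that cancels its irregular measurements.

Write $f=\langle A,X\rangle$ and $V=\operatorname{tr}(PAA^*)+\operatorname{tr}(QA^*A)$, and let $t$ be as in (b). Define

$$G=\begin{cases}f\,(PA+AQ)/V&\text{if (a) fails},\\ f\,A^{>t}/\|A^{>t}\|_F^2&\text{if (a) holds and (b) fails},\\ 0&\text{if }A\text{ is regular}.\end{cases}$$

In all cases,

$$\langle A,X-G\rangle=f\,\mathbf 1\{A\text{ regular}\},\qquad\|G\|_F^2\le2|f|^2/\Lambda. \tag{2.8}$$

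Let $G_i$ be the corresponding function of $A_i$, and set

$$\Delta=\sum_{i=1}^m(G_i-\mathbb EG),\qquad H=X-\Delta .$$

Since $\mathbb E|f|^2=1$, independence gives $\mathbb E\|\Delta\|_F^2\le2\delta$.

To bound the nuclear norm, write $G=P^{1/2}G'+G''Q^{1/2}+G'''$. Here $G'=fP^{1/2}A/V$ and $G''=fAQ^{1/2}/V$ in the first case, $G'''=G$ in the second case, and these matrices vanish otherwise. Then

$$\|G'\|_F^2,\ \|G''\|_F^2\le|f|^2/\Lambda,\qquad\|G'''\|_*\le|f|/t=\sqrt R\,|f|^2/\Lambda .$$

For any $Y$ we have $\|P^{1/2}Y\|_*\le\sqrt R\|Y\|_F$, and likewise for $Q$. Applying this to the centered sums of $G'$ and $G''$, and the triangle inequality to that of $G'''$, yields

$$\mathbb E\|\Delta\|_*\le2\sqrt{R\delta}+2\sqrt R\,\delta\le6\sqrt{r\delta}.$$

To bound the measurements, use (2.8) to write

$$\langle A_1,H\rangle=\langle A_1,X\rangle\mathbf 1\{A_1\text{ regular}\}+\langle A_1,\Delta'\rangle,\qquad\Delta'=\mathbb EG-\sum_{i\ge2}(G_i-\mathbb EG).$$

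The matrix $\Delta'$ is independent of $A_1$, and $\mathbb E\|\Delta'\|_F^2\le m\,\mathbb E\|G\|_F^2\le2\delta$. By symmetry, (2.2), and the choice of the test,

$$\mathbb E\|\mathcal A(H)\|_2\le\big(\mathbb E|\langle A_1,H\rangle|^2\big)^{1/2}\le\sqrt\theta+\sqrt{2\delta}.$$

Finally, $e_{2r}(H)\le\|\Delta\|_*$. On the event of stability, (2.7) therefore gives

$$1\le\|\Delta\|_F+C_0\|\Delta\|_*/\sqrt r+C_1\|\mathcal A(H)\|_2 .$$

By Markov's inequality, this event has probability at most $C_1\sqrt\theta+6(1+C_0+C_1)\sqrt\delta$. Now let $\Lambda\uparrow\Lambda_\theta(R)$.

*Part (ii).* If $\|H\|_F=1$ and $e_R(H)\le\theta\sqrt R/64$, then $H\in\mathcal U$ by (2.1). On the event of Lemma 2.6, every $H$ thus satisfies

$$\|H\|_F\le\frac{64\,e_{2r}(H)}{\theta\sqrt{2r}}+\frac{256}{\sqrt\theta}\|\mathcal A(H)\|_2. \tag{2.9}$$

Let $\mathcal D(y,\varepsilon)$ minimize $e_r(Z)$ subject to $\|\mathcal A(Z)-y\|_2\le\varepsilon$. A minimizer exists because (2.9) makes the feasible sublevel sets compact. For $H=\mathcal D(y,\varepsilon)-X_0$ we have $e_{2r}(H)\le2e_r(X_0)$ and $\|\mathcal A(H)\|_2\le2\varepsilon$. Substituting these in (2.9) finishes the proof. ∎

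**Remark 1.** For uniform $\pi$, Theorem 2.4 also holds for sampling without replacement, with $2\zeta$ and $1024$ in place of $\zeta$ and $512$. Hoeffding's comparison theorem, in the matrix form of [10], says that the expectation of a convex function of the sample sum is no larger without replacement than with replacement. Put $c=2^{-16}\theta$ and apply it to $\big(c-\inf_{\mathcal U}\|\mathcal A(H)\|_2^2\big)_+$. This is a convex function of $\mathcal A^*\mathcal A$ with expectation at most $c\zeta$. By Markov's inequality, the infimum is below $c/4$ with probability at most $4\zeta/3$.

## 3. Practical considerations

### 3.1. Maximal and mean coherence

Write $\|B\|_{(R)}^2=\sum_{a\le R}\sigma_a(B)^2$.

**Proposition 3.1.** *For every $\theta$, we have $\Lambda_\theta(R)\le2\max_j\|\phi_j\|_{(R)}^2/\pi_j$.*

**Proof.** Let $\Lambda$ be the right side, and let $B$ be a value of $A$. Each trace in (a) is at most $\|B\|_{(R)}^2\le\Lambda/2$. Also $|\langle B,X\rangle|\le\|B\|_{(R)}\le\sqrt\Lambda$, so $t\ge\sqrt{\Lambda/R}\ge\sigma_R(B)$. Hence $\|B^{>t}\|_F\le\|B\|_{(R)}$, which gives (b). ∎

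Under (1.1) and uniform sampling, this gives $\Lambda_1(R)\le2\min(\mu Rn,|J|)$, because $\|\phi_j\|_F\le1$. Theorem 2.4 then replaces (1.2) by

$$m\ge C\mu rn\,\log\big(2\min(\mu rn,|J|)\big)\,L. \tag{3.1}$$

Hölder's inequality gives $\|B\|_{(R)}^2\le R^{1-2/q}\|B\|_{S_q}^2$ for every Schatten norm with $q\ge2$. So we also obtain recovery under the Schatten norm bounds of [13], with fewer logarithms.

If the sampling distribution can be chosen, one can follow [15], discard zero elements, and take $\pi_j\propto\|\phi_j\|^2$. Then $\Lambda_1(R)\le2\bar\mu Rn$, where $\bar\mu$ is the mean of the numbers $\|\phi_j\|^2|J|/n$.

For uniform sampling, neither the ordinary mean nor the ordinary median of these numbers can replace $\mu$. Take $N$ copies of the orthonormal Pauli basis, scaled by $N^{-1/2}$. Set the $(1,1)$ entry of every element to zero, and adjoin the matrix unit $E_{11}$. The result is a Parseval frame whose mean and median coherence are at most $2$. Yet $\mathcal A(E_{11})=0$ with probability at least $1-m/|J|$, and $|J|$ is arbitrarily large. This is why Definition 2.3 weights the indices by energy.

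### 3.2. Tensor product frames

In the Fredholm problem, sampling the two indices independently gives $A=uv^*$. Here $u$ and $v$ are independent rescaled rows of $U_1$ and $U_2$, with $\mathbb Euu^*=I$ and $\mathbb Evv^*=I$. Define

$$d_1=\max\|u\|_2^2,\qquad\kappa_1=\max_{\|x\|_2=1}\mathbb E|u^*x|^4,$$

and define $d_2,\kappa_2$ from $v$ in the same way. Then $1\le\kappa_i\le d_i$. Leverage score sampling, which draws rows in proportion to their squared norms, gives $d_i=s_i$.

**Proposition 3.2.** *For such frames, $\Lambda_{1/2}(R)\le3R(\kappa_1d_2+\kappa_2d_1)$. In particular, with leverage score sampling, Theorem 2.4 applies with $\theta=1/2$ once*

$$m\ge Cr(\kappa_1s_2+\kappa_2s_1)\log^2(2n).$$

**Proof.** Fix a test, and put $f=u^*Xv$ and

$$T=(u^*Pu)\,d_2+(v^*Qv)\,d_1+\sqrt{Rd_1d_2}\,|f| .$$

The matrix $A$ is $\Lambda$-regular whenever $T\le\Lambda$.

For positive semidefinite $S$ and $S'$, diagonalization and Cauchy–Schwarz give $\mathbb E(u^*Su)(u^*S'u)\le\kappa_1\operatorname{tr}S\operatorname{tr}S'$, and similarly for $v$. Integrating one vector at a time, we get

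$$\mathbb E|f|^2u^*Pu\le\kappa_1R,\qquad\mathbb E|f|^2v^*Qv\le\kappa_2R,\qquad\mathbb E|f|^4\le\kappa_1\kappa_2 .$$

Since $\mathbb E|f|^2=1$, the last bound implies $\mathbb E|f|^3\le\sqrt{\kappa_1\kappa_2}$. Thus

$$\mathbb E|f|^2T\le R(\kappa_1d_2+\kappa_2d_1)+\sqrt{R\kappa_1\kappa_2d_1d_2}\le\tfrac32R(\kappa_1d_2+\kappa_2d_1).$$

Now apply Markov's inequality under the probability measure with density $|f|^2$. ∎

Under uniform sampling, the smallest $\mu$ in (1.1) satisfies $\mu n=d_1d_2$. The proposition replaces this product by $\kappa_1d_2+\kappa_2d_1$. When $d_1=d_2=n$ and the $\kappa_i$ are bounded, the saving is a factor of order $n$.

The dependence on the fourth moments is sharp. Let $s_1=s_2=n=bq$ and $r\le q$. Form $u$ by choosing one of $b$ disjoint blocks of $q$ coordinates uniformly and filling it with independent signs $\pm\sqrt b$. Let $v$ be an independent copy. Then $d_i=n$ and $\kappa_i\le3b$, so $O(rbn\log^2n)$ measurements suffice.

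Conversely, each measurement sees only one of the $b^2$ blocks of the matrix. Each block supports an $rq$-dimensional space of matrices of rank at most $r$. Hence $b^2rq=rbn$ measurements are necessary.

For $r=1$ and $b=\sqrt n$, the threshold is therefore $n^{3/2}$ up to logarithms. Here $\mu n=n^2$, and the RIP needs order $n^2$ measurements. A matrix unit has a nonzero coefficient with probability only $1/n$, so the usual small-ball bound [20] also gives nothing below $n^2$.

### 3.3. Sharpness

*Both ends of the logarithmic gap occur.* For $n\times n$ matrices with independent random signs, $O(rn)$ measurements suffice [14]. By (2.5), this is $O(\Lambda_\theta(2r))$ for fixed $\theta$.

For the other end, take the Pauli basis with $n=4^k$ and $r=\sqrt n$. Here $\mu=1$, so the relevant quantile coherences are $O(rn)$. A diagonal matrix is measured only by the $n$ diagonal Pauli matrices, which act as the rows of the Walsh matrix.

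Theorem 3.1 of [2], for these parameters, says the following. If Walsh rows are kept independently with probability at most $cr\log^2n/n$, their kernel contains a nonzero $r$-sparse vector with probability $1-o(1)$. With probability $1-o(1)$, our sample can be embedded in one of Poisson size with mean $2m$. In that sample, indices appear independently with probability at most $2m/n^2$. Thus order $rn\log^2n$ measurements are necessary, and neither logarithm in (2.6) can be removed in general.

*Condition (b) cannot be omitted.* Let $W$ be a uniformly random unitary Pauli matrix, and let $u,v$ be independent random sign vectors. With $\eta=n^{-1/4}$, the matrix

$$A=\sqrt{(1-\eta^2)n}\;W+\eta\,uv^*$$

satisfies (2.2). For a test of order $2$, the left side $V$ of (a) is at most $8n+2\eta^2n(u^*Pu+v^*Qv)$. Independence and the moment bounds in Proposition 3.2 give $\mathbb E|\langle A,X\rangle|^2V\le Cn$. So (a) alone would give a median of order $n$.

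Now take $X=E_{11}$ and $n$ large. The nondiagonal $W$ carry energy at most $\eta^2$. For diagonal $W$ we have $|\langle A,X\rangle|\ge\sqrt n/2$ and $\|A\|\ge n^{3/4}/2$, so (b) fails when $\Lambda<n^{5/4}/4$. By Theorem 2.5, stable rank-one recovery with fixed constants needs at least order $n^{5/4}$ measurements.

## 4. Conclusion

The incoherence hypothesis of [7] can be replaced by a bound on an energy-weighted median, and quantiles of this kind determine the sample complexity of every Parseval tight frame up to two logarithms. We have not optimized the constants, and the results do not give useful numerical counts at the small dimensions simulated in [7]. For a particular pair of Fredholm kernels, the gain in Proposition 3.2 depends on the fourth moments of their singular vector frames, which we have not estimated.

## References

1. Bhatia R. *Matrix Analysis.* Springer; New York: 1997.
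2. Błasiok J, Lopatto P, Luh K, Marcinek J, Rao S. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. 2019. arXiv:1903.12135.
3. Bubeck S, Devanur NR, Huang Z, Niazadeh R. Online auctions and multi-scale online learning. Proc ACM EC. 2017.
4. Burstein W, Iosevich A, Krause B. Fourier ratio and restricted isometry via entropic descent. 2026. arXiv:2609.22568.
5. Cai TT, Zhang A. ROP: Matrix recovery via rank-one projections. Ann Statist. 43(2015):102–138.
6. Cesa-Bianchi N, Mansour Y, Stoltz G. Improved second-order bounds for prediction with expert advice. Mach Learn. 66(2007):321–352.
7. Cloninger A, Czaja W, Bai R, Basser PJ. Solving 2D Fredholm integral from incomplete measurements using compressive sensing. SIAM J Imaging Sci. 7(2014):1775–1798.
8. Cohen A, Dahmen W, DeVore R. Compressed sensing and best $k$-term approximation. J Amer Math Soc. 22(2009):211–231.
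9. Gross D. Recovering low-rank matrices from few coefficients in any basis. IEEE Trans Inform Theory. 57(2011):1548–1566.
10. Gross D, Nesme V. Note on sampling without replacing from a finite collection of matrices. 2010. arXiv:1001.2738.
11. Haviv I, Regev O. The restricted isometry property of subsampled Fourier matrices. In: *Geometric Aspects of Functional Analysis.* Springer; 2017. 163–179.
12. Huang G, Li S. Low-rank matrix recovery via heavy-tailed quadratic sampling. 2026. arXiv:2607.08671.
13. Junge M, Lee K. Generalized notions of sparsity and restricted isometry property. Part II: Applications. 2017. arXiv:1706.09411.
14. Kabanava M, Kueng R, Rauhut H, Terstiege U. Stable low-rank matrix recovery via null space properties. Inf Inference. 5(2016):405–441.
15. Krahmer F, Ward R. Stable and robust sampling strategies for compressive imaging. IEEE Trans Image Process. 23(2014):612–622.
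16. Littlestone N, Warmuth MK. Relating data compression and learnability. Technical report, UC Santa Cruz; 1986.
17. Liu YK. Universal low-rank matrix recovery from Pauli measurements. Adv Neural Inf Process Syst. 24(2011):1638–1646.
18. Mendelson S. Learning without concentration. J ACM. 62(2015):Article 21.
19. Steinhardt J, Liang P. Adaptivity and optimism: An improved exponentiated gradient algorithm. Proc ICML. 2014.
20. Tropp JA. Convex recovery of a structured signal from independent random linear measurements. In: *Sampling Theory, a Renaissance.* Birkhäuser; 2015. 67–101.
21. Tsuda K, Rätsch G, Warmuth MK. Matrix exponentiated gradient updates for on-line learning and Bregman projection. J Mach Learn Res. 6(2005):995–1018.

## Appendix A. Proof of Lemma 2.6

We encode the large coefficients of each $H$ by the mistakes of an online predictor, and then count the possible records on a double sample. This is a sample compression argument [16]. Keeping one entropy potential across all amplitude levels, and counting the records with the resulting weights, is the method of [4] for bounded vector systems. We also use matrix exponential updates [21], second-order corrections [6, 19], and scale-weighted entropies [3].

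The additional difficulty here is that the measurements are unbounded, and which of them are regular depends on $H$. Our predictor is asymmetric: it needs condition (a) to correct a missed large coefficient, but not to correct a false alarm.

### A.1. Level sets

For $\ell\ge1$, let

$$\tau_\ell=2^{-\ell}\sqrt\Lambda,\qquad t_\ell=\frac{\Lambda}{\sqrt R\,\tau_\ell}.$$

Call $B$ *admissible at level $\ell$* if $\|B^{>t_\ell}\|_F^2\le\Lambda$. This property does not involve $H$.

Let $H\in\mathcal U$ have SVD $H=\sum_ah_au_av_a^*$. Put $\gamma=r/n$ and $c_a=\min(1,\sqrt Rh_a)$, and define

$$P_H=\tfrac13\Big(\gamma I+\sum_ac_au_au_a^*\Big),\qquad Q_H=\tfrac13\Big(\gamma I+\sum_ac_av_av_a^*\Big).$$

Since $\sum_ac_a\le2R$, these are positive contractions of trace at most $R$. They do not change when $H$ is multiplied by a unimodular scalar. Set

$$V_H(B)=\operatorname{tr}(P_HBB^*)+\operatorname{tr}(Q_HB^*B).$$

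Let $E_\ell(H)$ be the set of matrices $B$ that are admissible at level $\ell$ and satisfy $V_H(B)\le\Lambda$ and $\operatorname{Re}\langle B,H\rangle\ge\tau_\ell$. Finally, define

$$\psi_H(B)=\sup_{\ell\ge1}\tau_\ell^2\,\mathbf 1\{B\in E_\ell(H)\}\in[0,\Lambda/4].$$

**Lemma A.1.** *For each $H\in\mathcal U$, there is a fourth root of unity $\omega$ with $\mathbb E\psi_{\omega H}(A)\ge\theta/192$.*

**Proof.** Let $X=H_{[R]}/\|H_{[R]}\|_F$, so that $\|H-X\|_F\le2\|H-H_{[R]}\|_F\le\sqrt\theta/4$. Put $f=\langle A,X\rangle$ and $g=\langle A,H\rangle$. By (2.2),

$$\mathbb E|f|^2\mathbf 1\{|g-f|>|f|/2\}\le4\|H-X\|_F^2\le\theta/4 .$$

Let $\mathcal G$ be the event that $f\ne0$, that $|g-f|\le|f|/2$, and that $A$ is $\Lambda$-regular for $(X,P_H,Q_H)$. By (2.4), $\mathbb E|f|^2\mathbf 1_{\mathcal G}\ge3\theta/4$.

On $\mathcal G$, some fourth root of unity $\omega$ satisfies $\operatorname{Re}(\omega g)\ge|g|/\sqrt2\ge|f|/3$. Hence one fixed $\omega$ does so on an event $\mathcal G'\subset\mathcal G$ with $\mathbb E|f|^2\mathbf 1_{\mathcal G'}\ge3\theta/16$.

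On $\mathcal G'$, condition (b) gives

$$|f|\le\|A^{>t}\|_F+t\|X\|_*\le\sqrt\Lambda+\Lambda/|f|,$$

so $|f|\le2\sqrt\Lambda$. There is thus an $\ell\ge1$ with $\tau_\ell\le|f|/3<2\tau_\ell$. Since $t_\ell\ge t$, the matrix $A$ is admissible at this level, and so $A\in E_\ell(\omega H)$. Consequently $\psi_{\omega H}(A)\ge|f|^2/36$ on $\mathcal G'$. ∎

### A.2. Encoding the level sets

Let $k_*$ be the least nonnegative integer with $2^{k_*}\ge\sqrt R$. Define

$$\alpha_k=2^k/\sqrt R\quad(0\le k\le k_*),\qquad\beta=\frac{\gamma}{k_*+1},\qquad L'=\log(1+1/\beta)\ge\log2 .$$

**Lemma A.2.** *Fix matrices $B_1,\dots,B_N$. One can assign a set $\mathcal I(w)\subset\{1,\dots,N\}$ to every finite word $w$ over $\{0,1,\dots,N\}$ so that the following holds. For each $H\in\mathcal U$ there are words $w_1,w_2,\dots$ with*

$$\{i:B_i\in E_\ell(H)\}\subset\mathcal I(w_\ell)\subset\{i:\operatorname{Re}\langle B_i,H\rangle\ge\tau_\ell/4\}, \tag{A.1}$$

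*whose lengths satisfy*

$$\sum_{\ell\ge1}\tau_\ell^2|w_\ell|\le1100\,\Lambda L'. \tag{A.2}$$

**Proof.** Write $\widetilde B=\begin{pmatrix}0&B\\B^*&0\end{pmatrix}$ for the Hermitian dilation of $B$.

*Step 1: the predictor.* A state consists of a level $\ell$, a matrix $Y\in\mathbb C^{s_1\times s_2}$, and positive definite matrices $W_0,\dots,W_{k_*}$ of size $s_1+s_2$. Initially $\ell=1$, $Y=0$, and $W_k=\beta I$.

At level $\ell$, put $\tau=\tau_\ell$ and $\eta=\tau/(32\Lambda)$. For an admissible $B$, set

$$B'=B^{>t_\ell},\qquad B''=B-B',\qquad Z_k=\frac\eta{\alpha_k}\widetilde{B''}.$$

Then $\|B'\|_F^2\le\Lambda$ and $\|Z_k\|\le\eta\sqrt R\,t_\ell=1/32$. The *score* of $B$ is

$$S(B)=\eta\operatorname{Re}\langle B',Y\rangle+\sum_k\alpha_k^2\operatorname{tr}\big(W_k(Z_k-Z_k^2)\big).$$

The *selected set* consists of those $i$ for which $B_i$ is admissible and $S(B_i)\ge\eta\tau/2$.

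A word is read one letter at a time. The letter $0$ increases $\ell$ by one and keeps $Y$ and the $W_k$. A letter $i\ge1$ does nothing if $B=B_i$ is inadmissible. Otherwise it performs one of two updates.

- If $i$ is not selected, *promote*: $Y\leftarrow Y+\eta B'$ and $\log W_k\leftarrow\log W_k+Z_k-2Z_k^2$.
- If $i$ is selected, *demote*: $Y\leftarrow Y-\eta B'$ and $\log W_k\leftarrow\log W_k-Z_k$.

Let $\mathcal I(w)$ be the selected set after reading $w$. This definition does not depend on $H$.

*Step 2: the potential.* Fix $H=\sum_ah_au_av_a^*\in\mathcal U$. Let $k(a)$ be the least $k$ with $h_a\le\alpha_k$, and put $x_a=h_a/\alpha_{k(a)}\le c_a$. The vectors $z_a=(u_a,v_a)/\sqrt2$ are orthonormal. Define

$$\rho_k=\beta I+\sum_{a:\,k(a)=k}x_az_az_a^* .$$

Dilations have trace zero, and $z_a^*\widetilde{B''}z_a=\operatorname{Re}(u_a^*B''v_a)$. Therefore

$$\sum_k\alpha_k^2\operatorname{tr}(\rho_kZ_k)=\eta\operatorname{Re}\langle B'',H\rangle. \tag{A.3}$$

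Since $(\widetilde{B''})^2\preceq\widetilde B^2$, we also have

$$\sum_k\alpha_k^2\operatorname{tr}(\rho_kZ_k^2)\le\eta^2\Big(2\gamma\|B\|_F^2+\tfrac12\sum_ac_a\big(\|B^*u_a\|_2^2+\|Bv_a\|_2^2\big)\Big)\le3\eta^2V_H(B). \tag{A.4}$$

For positive definite $\rho$ and $W$, let

$$D(\rho\|W)=\operatorname{tr}(\rho\log\rho-\rho\log W-\rho+W),$$

which is nonnegative by Klein's inequality. Our potential is

$$\Phi=\tfrac12\|H-Y\|_F^2+\sum_k\alpha_k^2D(\rho_k\|W_k)\ge0 .$$

For $0\le x\le1$, we have $(\beta+x)\log(1+x/\beta)-x\le xL'$. Moreover, $\alpha_{k(a)}\le R^{-1/2}+2h_a$. The initial potential therefore satisfies

$$\Phi\le\tfrac12+L'\sum_ah_a\alpha_{k(a)}\le\tfrac12+4L'\le5L'. \tag{A.5}$$

*Step 3: progress at a mistake.* Let $W^+=\exp(\log W+\Gamma)$ with $\Gamma$ Hermitian. The Golden–Thompson inequality [1] gives $\operatorname{tr}W^+\le\operatorname{tr}(We^\Gamma)$, and hence

$$D(\rho\|W)-D(\rho\|W^+)\ge\operatorname{tr}(\rho\Gamma)-\operatorname{tr}\big(W(e^\Gamma-I)\big). \tag{A.6}$$

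The bound $e^x\le1+x+\frac34x^2$ for $|x|\le1$ implies

$$e^{z-2z^2}-1\le z-z^2,\qquad e^{-z}-1\le-(z-z^2)\qquad(|z|\le1/32). \tag{A.7}$$

By the spectral theorem, these hold for $Z_k$ in the semidefinite order. The update $Y\leftarrow Y\pm\eta B'$ decreases the first term of $\Phi$ by

$$\pm\eta\operatorname{Re}\langle B',H-Y\rangle-\tfrac12\eta^2\|B'\|_F^2. \tag{A.8}$$

Call $i$ a *mistake* in either of the following two cases, where $B=B_i$.

In the first case, $B\in E_\ell(H)$ and $i$ is not selected. The letter $i$ then promotes. By (A.3), (A.4), and (A.6)–(A.8), the potential decreases by at least

$$\eta\operatorname{Re}\langle B,H\rangle-S(B)-6\eta^2V_H(B)-\tfrac12\eta^2\Lambda\ge\eta\tau\Big(1-\frac12-\frac{13}{64}\Big).$$

In the second case, $i$ is selected and $\operatorname{Re}\langle B,H\rangle<\tau/4$. The letter $i$ then demotes. By (A.3) and (A.6)–(A.8), the potential decreases by at least

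$$S(B)-\eta\operatorname{Re}\langle B,H\rangle-\tfrac12\eta^2\Lambda\ge\eta\tau\Big(\frac12-\frac14-\frac1{64}\Big).$$

No bound on $V_H(B)$ is used in the second case. In both cases the decrease is at least $\eta\tau/5=\tau^2/(160\Lambda)$.

*Step 4: the words.* At level $\ell$, append a mistake to the current word for as long as one exists. Since $\Phi\ge0$, this stops after a finite number $N_\ell$ of steps. Call the resulting word $w_\ell$, append $0$, and continue. The absence of mistakes is exactly (A.1).

Changing the level does not change $\Phi$. So (A.5) gives $\sum_\ell N_\ell\tau_\ell^2\le800\Lambda L'$. Since $|w_\ell|\le\sum_{j\le\ell}(N_j+1)$,

$$\sum_\ell\tau_\ell^2|w_\ell|\le\frac43\sum_j\tau_j^2(N_j+1)\le\frac43\Big(800\Lambda L'+\frac\Lambda3\Big)\le1100\Lambda L' .\qquad∎$$

### A.3. Comparison of two samples

Let $A_{m+1},\dots,A_{2m}$ be further independent copies of $A$.

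**Lemma A.3.** *For $\xi>0$, with probability at least $1-2e^{-\xi}$, every $H\in\mathcal U$ satisfies*

$$\sum_{i=m+1}^{2m}\psi_H(A_i)\le64\sum_{i=1}^m|\langle A_i,H\rangle|^2+2200\,\Lambda L'\log(4m+2)+\Lambda\xi. \tag{A.9}$$

**Proof.** Exchanging $A_i$ with $A_{m+i}$ preserves the joint law. We may therefore fix the values $B_1,\dots,B_{2m}$ and let the first sample be indexed by a random set $T$. This set contains one member of each pair $\{i,m+i\}$, chosen uniformly and independently. Apply Lemma A.2 to the fixed list, so that the sets $\mathcal I(w)$ do not depend on $T$.

For any fixed set $\mathcal I$,

$$\mathbb E\exp\Big(\tfrac12\big(|\mathcal I\setminus T|-3|\mathcal I\cap T|\big)\Big)\le1 .$$

Indeed, a pair with zero, one, or two members in $\mathcal I$ contributes the factor $1$, $(e^{1/2}+e^{-3/2})/2<1$, or $e^{-1}$, respectively.

There are $(2m+1)^q$ words of length $q$. By Markov's inequality and a union bound, outside an event of probability $\sum_{q\ge0}2^{-q}e^{-\xi}=2e^{-\xi}$, every word satisfies

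$$|\mathcal I(w)\setminus T|\le3|\mathcal I(w)\cap T|+2|w|\log(4m+2)+2\xi .$$

Given $H$, apply this to $w_\ell$, multiply by $\tau_\ell^2$, and sum over $\ell$. By the first inclusion in (A.1), the left side is at least $\sum_{i\notin T}\psi_H(B_i)$. By the second inclusion,

$$3\sum_\ell\tau_\ell^2|\mathcal I(w_\ell)\cap T|\le3\sum_{i\in T}\ \sum_{\ell:\,\tau_\ell\le4|\langle B_i,H\rangle|}\tau_\ell^2\le64\sum_{i\in T}|\langle B_i,H\rangle|^2 .$$

The remaining terms are bounded using (A.2) and $\sum_\ell\tau_\ell^2=\Lambda/3$. ∎

### A.4. Completion of the proof

We first check that (2.6) implies

$$2200\,\Lambda L'\log(4m+2)\le\theta m/2000. \tag{A.10}$$

Since $R\le257r/\theta$, we have $k_*+1=O_\theta(\log2r)$, and so $L'=O_\theta(L)$. By (2.5), $L\le\log(2+\Lambda/\theta)$. When $m$ equals the right side of (2.6), it follows that $\log(4m+2)=O_\theta\big(\log C_\theta\cdot\log(2+\Lambda)\big)$. Thus (A.10) holds at this value if $C_\theta$ is large enough. It persists for larger $m$ because $m/\log(4m+2)$ is increasing.

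Let $\mathcal F$ be the event that some $H\in\mathcal U$ has $\|\mathcal A(H)\|_2^2<2^{-16}\theta$. Condition on a first sample in $\mathcal F$, and choose such an $H$. After multiplying $H$ by a fourth root of unity, Lemma A.1 gives $\mathbb E\psi_H(A)\ge\theta/192$.

Since $0\le\psi_H\le\Lambda/4$, Chebyshev's inequality for the second sample and (A.10) yield

$$\Pr\Big(\sum_{i=m+1}^{2m}\psi_H(A_i)<\frac{\theta m}{384}\Big)\le\frac{\Lambda}{m\,\mathbb E\psi_H(A)}\le\frac{192\Lambda}{\theta m}\le\frac12 .$$

Take $\xi=\theta m/(2000\Lambda)$. For this $H$, the right side of (A.9) is at most

$$\theta m\Big(\frac1{1024}+\frac1{2000}+\frac1{2000}\Big)<\frac{\theta m}{384}.$$

So, conditionally on $\mathcal F$, inequality (A.9) fails with probability at least $1/2$. Lemma A.3 now gives $\Pr(\mathcal F)\le4e^{-\xi}=\zeta$, which proves Lemma 2.6. ∎
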